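# A Short Proof of the Composition Rule for Prox-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar proved that, in finite dimensions, the composition of a proper l.s.c. function $g$ with a $\mathcal C^2$ mapping $F$ is prox-regular for a given subgradient, provided that the basic constraint qualification holds and $g$ is prox-regular for every multiplier associated with that subgradient. We prove this theorem from the definitions, using one quadratic penalization and one compactness argument. The proof needs neither the monotonicity characterization of prox-regularity nor the exact subgradient chain rule, and it applies whenever $\nabla F$ is locally Lipschitz. Under the same hypotheses it yields a local chain rule with equality, and from this the corresponding rules for sums and for sets.

*Keywords:* Prox-regular, proximal subgradient, composition, sum rule, constraint qualification, quadratic penalty

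*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C30

## 1. Introduction

Consider a proper, l.s.c. function $f$ on $\mathbb R^n$ and a point $x\in\operatorname{dom} f$. A vector $v$ is a *regular subgradient* of $f$ at $x$ if
$$f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|).$$
It is a *proximal subgradient* if, for $x'$ near $x$, the last term can be taken to be $-\rho|x'-x|^2$ for some $\rho>0$. As $x_k$ ranges over the sequences with $x_k\to x$ and $f(x_k)\to f(x)$, the set $\partial f(x)$ collects the limits of proximal subgradients $v_k$ at $x_k$. The horizon set $\partial^\infty f(x)$ collects the limits of $\lambda_kv_k$, where $\lambda_k\searrow0$ and $v_k$ is a regular (for instance, proximal) subgradient at $x_k$.

**Definition 1.1.** Given $\bar x\in\operatorname{dom}f$ and $\bar v\in\partial f(\bar x)$, we call $f$ *prox-regular at $\bar x$ for $\bar v$* if, for some $\epsilon>0$ and $r>0$, the inequality
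$$f(x')>f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2 \tag{1}$$
holds for all $x'\ne x$ and $v\in\partial f(x)$ such that $|x'-\bar x|$, $|x-\bar x|$, $|f(x)-f(\bar x)|$ and $|v-\bar v|$ are less than $\epsilon$.

The notion is due to Poliquin and Rockafellar [7]; see also [9, Chap. 13]. In [8, Thm. 3.1] they gave conditions under which it passes from $g$ to $f=g\circ F$, and they deduced rules for sums and sets. Their proof has four ingredients:

(a) the exact chain rule $\partial f(x)\subset\nabla F(x)^*\partial g(F(x))$ of [9, Thm. 10.6], applied at all $x$ with $(x,f(x))$ near $(\bar x,f(\bar x))$;

(b) closedness and local boundedness of the multiplier mapping;

(c) a hypomonotonicity estimate for $\partial g$ that is uniform around the set of multipliers;

(d) the theorem [7, Thm. 3.2], which recovers prox-regularity from hypomonotonicity at a proximal subgradient.

Hare and Planiden [4] later went through that proof to make its constants explicit. Related preservation results for sets are in [1].

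The idea of working with (1) itself, rather than with monotonicity, has precedents. When $g$ is convex, pulling its subgradient inequality back through a Taylor expansion of $F$ is the classical argument for strongly amenable functions ([7], [9, Prop. 13.32]). Laude, Ochs and Cremers [6] argue from the inequality for prox-regular $g$ when $\nabla F$ is Lipschitz and nonsingular. The closest recent work is that of Benko and Rockafellar [2, Prop. 2.6]. With a view to subgradient calculus, they use a finite covering to obtain common constants in (1) around a compact set of subgradients for which the function is prox-regular. Their result can take the place of (c) and (d), but a proof of the composition rule along that route still calls on (a) and (b).

The proof below invokes none of (a)–(d). Its point is that exact multipliers are unnecessary. If (1) fails for two points at distance $t$, then a multiplier accurate to within $t^2$ is enough to transfer the failure to $g$, and such approximate multipliers exist without any constraint qualification. The qualification is used once, at the reference point, to extract a convergent subsequence. Prox-regularity of $g$ is then needed only for the limit, so no constants have to be made uniform.

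In Section 2 we construct the approximate multipliers. In Section 3 we prove the composition rule and then derive the other calculus rules of [8].

## 2. Approximate multipliers

The following lemma is a version of the well-known "fuzzy" chain rule; see Ioffe [5] and [3, Chap. 1] for rules of this kind. It does not involve prox-regularity. We include its proof, a standard penalty argument in the manner of [9, Thm. 6.14], so that nothing has to be quoted.

**Lemma 2.1.** *Let $f=g\circ F$ with $F:\mathbb R^n\to\mathbb R^m$ of class $\mathcal C^1$ and $g:\mathbb R^m\to\overline{\mathbb R}$ proper and l.s.c. For any $x\in\operatorname{dom}f$, $v\in\partial f(x)$ and $\delta>0$, there are points $z$, $u$ and a proximal subgradient $y$ of $g$ at $u$ such that*
$$|z-x|<\delta,\qquad |u-F(x)|<\delta,\qquad |g(u)-f(x)|<\delta,\qquad |\nabla F(z)^*y-v|<\delta. \tag{2}$$

**Proof.** By the definition of $\partial f(x)$ and the continuity of $F$, we may assume that $v$ is a proximal subgradient. Put $q(z)=\rho|z-x|^2-\langle v,z-x\rangle$. For $\rho$ large, $x$ is the only minimizer of $f+q$ on some closed ball $X$ centered at $x$. Let $U$ be a closed ball centered at $F(x)$. For $j=1,2,\dots$, let $(z_j,u_j)$ minimize the l.s.c. function $g(u)+q(z)+\frac j2|F(z)-u|^2$ over $X\times U$. Comparison with $(x,F(x))$ gives
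$$g(u_j)+q(z_j)+\frac j2|F(z_j)-u_j|^2\le f(x). \tag{3}$$
Since $g(u)+q(z)$ is bounded below on $X\times U$, we have $F(z_j)-u_j\to0$. Every cluster point of $(z_j,u_j)$ therefore has the form $(z,F(z))$ with $f(z)+q(z)\le f(x)$, which forces $z=x$. Thus $z_j\to x$ and $u_j\to F(x)$, and then $g(u_j)\to f(x)$ by (3) and lower semicontinuity.

For large $j$ the minimizer is interior to $X\times U$. Minimality in $u$ says that $y_j=j(F(z_j)-u_j)$ is a proximal subgradient of $g$ at $u_j$. Minimality in $z$ gives $\nabla F(z_j)^*y_j=-\nabla q(z_j)\to v$. Hence $(z_j,u_j,y_j)$ satisfies (2) for large $j$. □

## 3. Composition and addition

For $F$ and $g$ as above and $F(\bar x)\in\operatorname{dom}g$, the basic constraint qualification at $\bar x$ reads
$$y\in\partial^\infty g(F(\bar x)),\quad \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0. \tag{4}$$
A mapping is of class $\mathcal C^{1+}$ if it is differentiable with locally Lipschitz Jacobian. Every $\mathcal C^2$ mapping is of this class, so the next statement contains [8, Thm. 3.1].

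**Theorem 3.1.** *Let $f=g\circ F$ with $F:\mathbb R^n\to\mathbb R^m$ of class $\mathcal C^{1+}$ and $g:\mathbb R^m\to\overline{\mathbb R}$ proper and l.s.c. Let $\bar x\in\operatorname{dom}f$ satisfy (4), and let $\bar v\in\partial f(\bar x)$. If $g$ is prox-regular at $F(\bar x)$ for each $y\in\partial g(F(\bar x))$ satisfying $\nabla F(\bar x)^*y=\bar v$, then $f$ is prox-regular at $\bar x$ for $\bar v$.*

**Proof.** Suppose not. Taking $\epsilon=1/k$ and $r=2k$ in Definition 1.1, we find $x_k\to\bar x$, $x_k'\to\bar x$ and $v_k\in\partial f(x_k)$ with $f(x_k)\to f(\bar x)$, $v_k\to\bar v$, $t_k:=|x_k'-x_k|>0$ and
$$f(x_k')\le f(x_k)+\langle v_k,x_k'-x_k\rangle-k\,t_k^2. \tag{5}$$
Apply Lemma 2.1 to $x_k$ and $v_k$ with $\delta=t_k^2$, and call the result $(z_k,u_k,y_k)$. Then
$$z_k\to\bar x,\qquad u_k\to F(\bar x),\qquad g(u_k)\to g(F(\bar x)),\qquad \nabla F(z_k)^*y_k\to\bar v. \tag{6}$$

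The sequence $y_k$ is bounded. Otherwise, along a subsequence, $|y_k|\nearrow\infty$ and $y_k/|y_k|$ converges, and by (6) the limit is a unit vector violating (4). We may thus assume that $y_k\to y$. By (6) again, $y\in\partial g(F(\bar x))$ and $\nabla F(\bar x)^*y=\bar v$. So $g$ is prox-regular at $F(\bar x)$ for $y$, and there is $r>0$ such that, for all large $k$,
$$f(x_k')=g(F(x_k'))\ge g(u_k)+\langle y_k,F(x_k')-u_k\rangle-\frac r2|F(x_k')-u_k|^2. \tag{7}$$

Since $\nabla F$ is Lipschitz near $\bar x$, while $|z_k-x_k|<t_k^2$ and $|u_k-F(x_k)|<t_k^2$, we have
$$F(x_k')-u_k=\nabla F(z_k)(x_k'-x_k)+O(t_k^2).$$
Substitute this in (7). As $y_k$ is bounded, $|g(u_k)-f(x_k)|<t_k^2$ and $|\nabla F(z_k)^*y_k-v_k|<t_k^2$, we obtain
$$f(x_k')\ge f(x_k)+\langle v_k,x_k'-x_k\rangle-Ct_k^2$$
with $C$ independent of $k$. This contradicts (5) once $k>C$. □

The proof of the composition rule is now complete. The same argument shows that the chain rule holds locally with equality, a fact established in [8] for sums. We write $B(\bar v,\epsilon)$ for the open ball of radius $\epsilon$ around $\bar v$.

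**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, there is $\epsilon>0$ such that*
$$\big[\nabla F(x)^*\partial g(F(x))\big]\cap B(\bar v,\epsilon)=\partial f(x)\cap B(\bar v,\epsilon) \tag{8}$$
*for all $x$ with $|x-\bar x|<\epsilon$ and $|f(x)-f(\bar x)|<\epsilon$.*

**Proof.** Each inclusion in (8) persists when $\epsilon$ is decreased, so we may treat the two separately.

In the preceding proof, the relation $v_k\in\partial f(x_k)$ served only to provide $(z_k,u_k,y_k)$. When $v_k\in\nabla F(x_k)^*\partial g(F(x_k))$, such a triple, with $z_k=x_k$, is provided by the definition of $\partial g$. That proof therefore also gives $\epsilon$ and $r$ for which Definition 1.1 is satisfied with $v\in\nabla F(x)^*\partial g(F(x))$ in place of $v\in\partial f(x)$. By (1), each such $v$ is a proximal subgradient of $f$ at $x$. This proves "$\subset$".

If "$\supset$" fails for every $\epsilon$, there are $x_k\to\bar x$ and $v_k\to\bar v$ with $f(x_k)\to f(\bar x)$ and
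$$v_k\in\partial f(x_k)\setminus\nabla F(x_k)^*\partial g(F(x_k)).$$
Fix $k$ and apply Lemma 2.1 to $x_k$ and $v_k$ with $\delta=1,\frac12,\frac13,\dots$. The resulting vectors $y$ have no cluster point, since a cluster point would lie in $\partial g(F(x_k))$ and be mapped to $v_k$ by $\nabla F(x_k)^*$. We can therefore select a triple $(z_k,u_k,y_k)$ with $\delta\le1/k$ and $|y_k|\ge k$. These triples satisfy (6). But we saw that (4) and (6) force $y_k$ to be bounded, a contradiction. □

The sum rule [8, Thm. 3.2] follows by the diagonal substitution used in that paper.

**Theorem 3.3.** *Let $f=f_1+f_2$ with $f_1$, $f_2$ proper and l.s.c. on $\mathbb R^n$. Let $\bar x\in\operatorname{dom}f$ and $\bar v\in\partial f(\bar x)$, and suppose that*
$$v_i\in\partial^\infty f_i(\bar x),\quad v_1+v_2=0\quad\Longrightarrow\quad v_1=v_2=0. \tag{9}$$
*Suppose also that in every decomposition $\bar v=v_1+v_2$ with $v_i\in\partial f_i(\bar x)$, each $f_i$ is prox-regular at $\bar x$ for $v_i$. Then $f$ is prox-regular at $\bar x$ for $\bar v$, and for some $\epsilon>0$,*
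$$[\partial f_1(x)+\partial f_2(x)]\cap B(\bar v,\epsilon)=\partial f(x)\cap B(\bar v,\epsilon)$$
*for all $x$ with $|x-\bar x|<\epsilon$ and $|f(x)-f(\bar x)|<\epsilon$.*

**Proof.** Write $f=g\circ F$ with $g(u_1,u_2)=f_1(u_1)+f_2(u_2)$ and $F(x)=(x,x)$, so that $\nabla F(x)^*(v_1,v_2)=v_1+v_2$. The proximal subgradients of $g$ are exactly the pairs of proximal subgradients of $f_1$ and $f_2$, and likewise for regular subgradients. Moreover, by lower semicontinuity, along a sequence tending to $(u_1,u_2)\in\operatorname{dom}g$ the values of $g$ tend to $g(u_1,u_2)$ if and only if the values of each $f_i$ tend to $f_i(u_i)$. Consequently
$$\partial g(u_1,u_2)=\partial f_1(u_1)\times\partial f_2(u_2),\qquad \partial^\infty g(u_1,u_2)\subset\partial^\infty f_1(u_1)\times\partial^\infty f_2(u_2).$$
In particular, (9) implies (4).

Let $\bar v=v_1+v_2$ with $v_i\in\partial f_i(\bar x)$, and let $\epsilon_i$, $r_i$ be constants of prox-regularity of $f_i$ for $v_i$. By the above remark on values, $|f_i(u_i)-f_i(\bar x)|<\epsilon_i$ as soon as $(u_1,u_2)$ is close enough to $(\bar x,\bar x)$ and $g(u_1,u_2)$ is close enough to $f(\bar x)$. Adding the inequalities (1) for $f_1$ and $f_2$ then shows that $g$ is prox-regular at $(\bar x,\bar x)$ for $(v_1,v_2)$, with $r=\max\{r_1,r_2\}$. Theorems 3.1 and 3.2 now apply. □

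A closed set $C$ is called prox-regular when its indicator function $\delta_C$ is. At points of $C$, both $\partial\delta_C$ and $\partial^\infty\delta_C$ equal the normal cone $N_C$ (see [9, Ex. 8.14]). Taking $g=\delta_D$ in Theorem 3.1 and $f_i=\delta_{C_i}$ in Theorem 3.3, we recover the two rules for sets in [8].

**Corollary 3.4.** *Let $C=F^{-1}(D)$ with $F:\mathbb R^n\to\mathbb R^m$ of class $\mathcal C^{1+}$ and $D$ closed, and let $\bar x\in C$ and $\bar v\in N_C(\bar x)$. Suppose that $N_D(F(\bar x))\cap\ker\nabla F(\bar x)^*=\{0\}$, and that $D$ is prox-regular at $F(\bar x)$ for each $y\in N_D(F(\bar x))$ satisfying $\nabla F(\bar x)^*y=\bar v$. Then $C$ is prox-regular at $\bar x$ for $\bar v$.*

**Corollary 3.5.** *Let $C=C_1\cap C_2$ with $C_1,C_2\subset\mathbb R^n$ closed, and let $\bar x\in C$ and $\bar v\in N_C(\bar x)$. Suppose that $N_{C_1}(\bar x)\cap(-N_{C_2}(\bar x))=\{0\}$, and that in every decomposition $\bar v=v_1+v_2$ with $v_i\in N_{C_i}(\bar x)$, each $C_i$ is prox-regular at $\bar x$ for $v_i$. Then $C$ is prox-regular at $\bar x$ for $\bar v$, and for some $\epsilon>0$,*
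$$[N_{C_1}(x)+N_{C_2}(x)]\cap B(\bar v,\epsilon)=N_C(x)\cap B(\bar v,\epsilon)$$
*for all $x\in C$ with $|x-\bar x|<\epsilon$.*

## References

[1] S. Adly, F. Nacry, L. Thibault: Preservation of prox-regularity of sets with applications to constrained optimization, SIAM J. Optim. 26 (2016) 448–473.

[2] M. Benko, R. T. Rockafellar: Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Graduate Texts in Mathematics 178, Springer, New York (1998).

[4] W. Hare, C. Planiden: Parametrically prox-regular functions, J. Convex Analysis 21 (2014); arXiv:1909.06909.

[5] A. D. Ioffe: Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps, Nonlinear Anal., Theory Methods Appl. 8 (1984) 517–539.

[6] E. Laude, P. Ochs, D. Cremers: Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity, J. Optim. Theory Appl. 184 (2020); arXiv:1907.04306.

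[7] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[8] R. A. Poliquin, R. T. Rockafellar: A calculus of prox-regularity, J. Convex Analysis 17 (2010) 203–210.

[9] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Grundlehren der Mathematischen Wissenschaften 317, Springer, Berlin (1998).
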